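# Every Achievable Regret Profile: The Finite-Time Instance-Dependent Complexity of Contextual Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement coefficients give gap-dependent regret bounds for contextual bandits, but these bounds are known to be tight only for specially built classes. Which instance-dependent bounds can a *given* class $\mathcal F$ achieve, under a given context distribution and at a given horizon $T$? We answer this up to a factor $O(\log(|\mathcal F|T)\log T)$, for all bounds no smaller than the two-armed rate $\min\{1/\Delta,\sqrt T\}$. One algorithm, which does not know the context distribution, meets a requested bound on every instance whenever any algorithm can. The same holds for episodic reinforcement learning with a finite class of models.

For contextual bandits the algorithm runs in time linear in $|\mathcal F|$, and it yields a polynomial-time approximation to the Bayes-optimal regret. Two impossibility results mark its limits. Reductions to a regression oracle can be forced to regret $\sqrt T$ on classes whose optimal regret is $O(\log T)$. Below the two-armed rate, the optimal regret is NP-hard to approximate within any polylogarithmic factor.

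## 1 Introduction

How small can regret be made on each member of a class of reward functions, all at once?

Foster, Rakhlin, Simchi-Levi and Xu (2020), henceforth FRSX, began the general study of this question. For contextual bandits with $A$ actions and gap $\Delta$, they obtained regret of order $\theta A\log|\mathcal F|/\Delta$, where $\theta$ is a disagreement coefficient. Their lower bounds choose either the class or the context distribution adversarially. They noted that this falls short of a lower bound for a particular instance, and expected that such a bound would have to give up a factor $\log|\mathcal F|$.

Two general theories have developed since then. The decision-estimation coefficient describes worst-case regret from order $\sqrt T$ upward. The Graves–Lai program describes each instance as $T\to\infty$. Neither covers the regime FRSX had in mind, where the horizon is finite, the class is far larger than $T$, and regret is far below $\sqrt T$.

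We ask three questions about that regime.

1. Which instance-dependent bounds are achievable for a given class, distribution and horizon?
2. Can one algorithm achieve each of them without knowing the distribution?
3. How much computation is needed, and does a regression oracle suffice?

### 1.1 Overview of Results

#### 1.1.1 Setup

Learning lasts $T\ge2$ episodes. Each begins with a context $x$ drawn independently from an unknown distribution $\mathcal D$. The learner selects, possibly at random, a deterministic policy $\pi$, which may use the history within the episode. It observes a trajectory $o$ of states, actions and rewards, with total reward $r(o)\in[0,1]$.

A *model* $M$ is a layered MDP of horizon $H$, without its initial distribution. We write $M(x,\pi)$ for the law of $o$ and $J_M(x,\pi)$ for the mean of $r(o)$. The learner knows a finite class $\mathcal M$ containing the true model. States, actions and reward values range over finite sets of arbitrary size. Define
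$$\ell_M(x,\pi)=\max_{\pi'}J_M(x,\pi')-J_M(x,\pi),\qquad \mathrm{Reg}_T(M)=\mathbb E_M\sum_{t=1}^T\ell_M(x_t,\pi_t).$$

Contextual bandits are the case $H=1$. We identify a reward function $f\in\mathcal F$ with the model that has Bernoulli rewards of mean $f(x,a)$. A learner can replace any reward $r\in[0,1]$ by a Bernoulli$(r)$ draw. Our upper bounds therefore need only the realizability assumption of FRSX.

**Regret profiles.** No algorithm is best on all instances. Suppose that in instance $j$, arm $j$ has mean $3/4$ and the other $A-1$ arms have mean $1/4$. An algorithm that tries arm $j$ first can have constant regret on instance $j$, yet every algorithm has regret $\Omega(A)$ on some instance.

An instance-dependent guarantee is therefore a choice of priorities. We represent it by a *profile* $w:\mathcal M\to[1,T]$, which states the regret allowed on each model.

**The floor.** Fix an optimal Markov policy $\pi_M$. Let $\mathrm{gap}_M(y)$ be the difference between the two largest optimal $Q$-values at state $y$, and let $\Delta_M=\min_y\mathrm{gap}_M(y)$. The *floor* $b_M$ is the least $b\ge1$ such that
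$$T\cdot\mathbb P_{\mathcal D,M,\pi_M}\big(\text{some visited state has }\mathrm{gap}_M<1/b\big)\le b^2.\tag{1}$$
Always $b_M\le\min\{1/\Delta_M,\sqrt T\}$. Under a Tsybakov margin condition with exponent $\alpha$, we have $b_M=O(T^{1/(2+\alpha)})$. These are the rates of FRSX with $\theta$, $A$ and $\log|\mathcal F|$ deleted.

We call a function $B$ on $\mathcal M$ *achievable* if $B(M)\ge b_M$ for all $M$ and some algorithm has $\mathrm{Reg}_T(M)\le B(M)$ for all $M$. That algorithm may know $\mathcal D$ and use unlimited computation.

#### 1.1.2 Statistical Guarantees

We introduce an algorithm, AdaSplit, whose inputs are $\mathcal M$, $T$ and $w$.

**Corollary 2.1 (informal).** *For every class, distribution, horizon and profile, if $Rw$ is achievable for some $R\ge1$, then AdaSplit has*
$$\mathrm{Reg}_T(M)\le O\big(\log(|\mathcal M|T)\log T\big)\cdot R\,w(M)\quad\text{for all }M\in\mathcal M.$$

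This follows from upper and lower bounds in terms of a one-episode quantity, the *splitting coefficient*. It replaces the disagreement coefficient, and its lower bound holds for every class and distribution.

#### 1.1.3 Efficiency

For contextual bandits we prove three computational results.

- Given $\mathcal D$ and a prior, a nearly Bayes-optimal profile can be found in polynomial time (Theorem 3.1).
- Regression oracles do not suffice to adapt to the gap whenever this is statistically possible (Theorem 3.2).
- Without the floor, the optimal regret is NP-hard to approximate (Theorem 3.3).

### 1.2 Additional Notation

A *strategy* $p$ maps each context to a distribution over policies. We write $\mathbb E_p$ for expectation over $x\sim\mathcal D$ and $\pi\sim p(x)$. A *reference* $g$ is a mixture of models, so that $g(x,\pi)=\sum_M\nu(M)M(x,\pi)$ for a distribution $\nu$. Set
$$h_{M,g}(x,\pi)=\sum_o\Big(\sqrt{M(x,\pi)(o)}-\sqrt{g(x,\pi)(o)}\Big)^2\in[0,2],$$
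$$L_M(p)=\mathbb E_p[\ell_M],\qquad I_{M,g}(p)=\mathbb E_p[h_{M,g}].$$
The *anchors* $G_0$ of a nonempty set $G\subseteq\mathcal M$ are its members with the smallest value of $\lfloor\log_2w\rfloor$. Throughout, $\beta=2\ln(|\mathcal M|T^2)$.

### 1.3 Organization

Section 2 gives the algorithm and the characterization. Section 3 treats computation, and Section 4 lists open problems. All proofs are in the appendix.

## 2 Contextual Bandits and Reinforcement Learning

### 2.1 The Algorithm

In episode $t$, let $g_t$ be the posterior mixture under the uniform prior on $\mathcal M$. Call $M$ *alive* as long as $\sum_s h_{M,g_s}(x_s,\pi_s)\le\beta$, where the sum runs over past episodes.

> **AdaSplit.** Start with $\varepsilon=1$, $C=16$ and an arbitrary strategy $q$. Repeat the following stage until $T$ episodes are used.
>
> 1. If $64C\beta/\varepsilon>T$, or no model is alive, play $q$ in all remaining episodes. Otherwise let $n=\lceil64C\beta/\varepsilon\rceil$, and let $G$ be the current set of alive models. Give each pair $(M,M_0)\in G\times G_0$ a score $S=0$, and write $\Phi=\sum_{G\times G_0}e^{S}$.
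> 2. In episode $t$, define the increment of each pair by
> $$u_t(x,\pi)=\frac{\ell_M(x,\pi)}{C\,w(M)}-h_{M,g_t}(x,\pi)-h_{M_0,g_t}(x,\pi).$$
> Let $p_t(x)$ be a policy minimizing $\sum_{G\times G_0}e^{S+u_t(x,\pi)}$. Play $\pi_t=p_t(x_t)$ and add $u_t(x_t,\pi_t)$ to each score.
> 3. After each episode, if one of these rules applies, use the first that does and end the stage.
>    - (a) If $\ln\Phi>\beta+0.8\,\varepsilon n/C$, double $C$.
>    - (b) If no member of $G_0$ is alive, change nothing.
>    - (c) If the stage has lasted $n$ episodes, replace $q$ by the average of its $n$ strategies $p_t$, and replace $\varepsilon$ by $0.9\varepsilon$.

A model gains weight when it claims that the learner is incurring regret. It loses weight when it disagrees with the posterior's predictions. The sum $\Phi$ factors into a sum over $G$ times a sum over $G_0$, so a contextual bandit round takes $O(A|\mathcal F|)$ arithmetic operations.

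### 2.2 Splitting-Based Guarantees

**Definition 2.1 (Splitting coefficient).** A nonempty set $G\subseteq\mathcal M$ is *$\varepsilon$-consistent* if some strategy $q$, called a witness, has $L_M(q)\le\varepsilon w(M)$ for all $M\in G$. The splitting coefficient $\sigma(\varepsilon)$ is the infimum of all $s\ge1$ with the following property. For every $\varepsilon$-consistent $G$ and every reference $g$, some strategy $p$ satisfies
$$\frac{L_M(p)}{w(M)}\le\frac34\varepsilon+s\big(I_{M,g}(p)+I_{M_0,g}(p)\big)\qquad\text{for all }(M,M_0)\in G\times G_0.\tag{2}$$

Thus $\sigma(\varepsilon)$ is the regret paid per unit of information to improve a strategy that is already $\varepsilon$-good. Condition (2) is a system of linear inequalities in $p$. When $w$ is constant, dropping the anchor term changes $\sigma$ by at most a factor of two.

**Theorem 2.1 (Upper bound).** *For every $\mathcal M$, $\mathcal D$, $T$ and $w$, AdaSplit satisfies*
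$$\mathrm{Reg}_T(M)\le O(\log T)\cdot w(M)\cdot\sup_{0<\varepsilon\le1}\min\{\varepsilon T,\ \beta\sigma(\varepsilon)\}\qquad\text{for all }M\in\mathcal M.$$

**Optimality.** The converse requires no convexity, regularity or closure property of the class.

**Theorem 2.2 (Lower bound).** *For every $\mathcal M$, $\mathcal D$, $T$ and $w$, if $R\ge1$ and $Rw$ is achievable, then*
$$R=\Omega(1)\cdot\sup_{0<\varepsilon\le1}\min\{\varepsilon T,\ \sigma(\varepsilon)\}.$$

Combining the two theorems gives the main result.

**Corollary 2.1.** *If $R\ge1$ and $Rw$ is achievable, then AdaSplit has $\mathrm{Reg}_T(M)=O(\beta\log T)\,R\,w(M)$ for all $M$, without knowledge of $R$ or $\mathcal D$.*

Three cases deserve mention.

- **Gap-dependent minimax regret.** Suppose every model has gap at least $\Delta$, and take $w\equiv1$. The minimax regret is then $\sup_\varepsilon\min\{\varepsilon T,\sigma(\varepsilon)\}$, up to the factor $O(\beta\log T)$ and an additive $1/\Delta$.
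- **A particular instance.** Take $w$ small at one model and equal to a worst-case allowance elsewhere. The theorems then determine how little regret that model can have under the allowance. This is the form of bound FRSX asked for, with the loss of $\log|\mathcal F|$ that they anticipated.
- **Unknown contexts.** Knowing $\mathcal D$ improves no guarantee above the floor by more than a factor $O(\beta\log T)$.

**Examples.** The policy disagreement coefficient gives one upper bound on $\sigma$. Let $\theta(\varepsilon_0)$ be the least number with this property: for all $f_0\in\mathcal F$ and $\varepsilon\ge\varepsilon_0$, the policies $\pi_f$ with $\mathcal D(\pi_f\ne\pi_{f_0})\le\varepsilon$ all agree outside a set of mass at most $\theta(\varepsilon_0)\varepsilon$.

**Proposition 2.1.** *For contextual bandits with $w\equiv1$, we have $\sigma(\varepsilon)\le A/\varepsilon$. If every $f\in\mathcal F$ has gap at least $\Delta$, then also $\sigma(\varepsilon)\le\max\{1,\,2A\,\theta(2\varepsilon/\Delta)/\Delta\}$.*

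For such classes, Theorem 2.1 recovers both $\sqrt{AT\log|\mathcal F|}$ and $\theta A\log|\mathcal F|/\Delta$, up to logarithms in $T$. It can also be far better. For the classes of Theorem 3.2, the policy disagreement bound is at least of order $\sqrt T$, while AdaSplit has polylogarithmic regret.

The factor $\log|\mathcal M|$ cannot be dropped from Theorem 2.1, since the worst-case rate for contextual bandits grows with $\sqrt{\log|\mathcal F|}$ (Agarwal et al., 2012). It cannot be added to Theorem 2.2, since near-duplicate models inflate $|\mathcal M|$ at no cost.

### 2.3 Discussion

#### 2.3.1 Proof Techniques

**Upper bound.** Each model specifies the regret that the learner would have incurred so far if that model were true. Keeping $\Phi$ small forces every model either to report small regret or to die, unless all anchors die first. The greedy step does at least as well as the strategy in (2) at every context. This is why $\mathcal D$ never has to be estimated.

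**Lower bound.** We run the competing algorithm against the reference $g$ and average its strategies. A change of measure controls the regret under $M$ only with constant probability, and only if $M$ stays close to $g$. The standard way to handle the remaining cases compares the rewards of $M$ and $g$ in all $t$ episodes. This loses $\sqrt t$, which destroys any logarithmic bound.

We compare rewards only in episodes where the algorithm departs from the witness $q$. While an anchor with allowance $b$ remains plausible, (1) permits only $O(b^2)$ departures, so the loss is $O(b)$. If the algorithm departs more often, it must have gathered information about every anchor. The last term of (2) records this.

#### 2.3.2 Related Work

The closest work is on the decision-estimation coefficient (Foster et al., 2021; Foster, Golowich and Han, 2023; Chen et al., 2024). Inequality (2) is a localized offset inequality of that kind. The mixture reference and the averaging of an algorithm run against it come from those papers. Their results concern worst-case regret, and their bounds meet at order $\sqrt T$ and above, under regularity conditions. The new ingredients here are localization by a common witness, the anchor term, and the charge for departures.

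Asymptotic instance optimality goes back to Graves and Lai (1997), and Dong and Ma (2023) obtained it for general interactive problems. Wagenmaker and Foster (2023) made it non-asymptotic, with lower-order terms that depend on further parameters of the instance. Lattimore (2015) found the achievable trade-offs between arms in unstructured bandits. For contextual bandits, Li et al. (2022) study instance-optimal PAC learning, and Qin and Zhang (2026) give a general framework for offline regression oracles.

In active learning, the splitting index of Dasgupta (2005) plays a role like that of $\sigma$, and our name comes from it. Price and Zhou (2023) compete with the optimal active learner up to a factor logarithmic in the size of the class. Our greedy step follows potential methods for online allocation (Devanur et al., 2011). Our weights resemble the optimistic posterior of Zhang (2022).

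### 2.4 Extensions

**Best of both worlds.** Restarting AdaSplit gives a gap-dependent and a worst-case bound together whenever the two are compatible.

**Corollary 2.2.** *Given $B\in[\sqrt T,T]$, there is an algorithm with the following property. For any $\mathcal D$ and $c\ge1$, if some algorithm has $\mathrm{Reg}_T(M)\le\min\{c/\Delta_M,B\}$ for all $M$, then it meets the same bound up to a factor $O(\beta\log^2T)$. It knows neither $c$ nor $\mathcal D$.*

**Infinite classes.** Suppose $\mathcal M$ has a finite subset $\mathcal M'$ with this property: each $M$ has some $M'\in\mathcal M'$ with $w(M')\le2w(M)$ whose trajectory laws are all within total variation $T^{-2}$ of those of $M$. The regrets of any algorithm under $M$ and $M'$ then differ by $O(1)$. Running AdaSplit on $\mathcal M'$ gives Corollary 2.1 with $|\mathcal M'|$ in place of $|\mathcal M|$.

## 3 Computation

This section concerns contextual bandits.

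### 3.1 Choosing the Profile from a Prior

**Theorem 3.1.** *Suppose $\mathcal F$, $\mathcal D$ and a prior $\mu$ on $\mathcal F$ are given explicitly, and let $\mathrm{OPT}$ be the Bayes-optimal regret. A randomized procedure, using a number of arithmetic operations polynomial in the input size and $T$, outputs a profile for which the expected Bayesian regret of AdaSplit is*
$$O(\beta\log T)\cdot\big(\mathrm{OPT}+\mathbb E_{f\sim\mu}[b_f]\big).$$

### 3.2 Regression Oracles

The algorithms of FRSX access $\mathcal F$ only through an oracle that returns a minimizer of $\sum_i\omega_i(f(x_i,a_i)-y_i)^2$, for given weights $\omega_i\ge0$ and targets $y_i$. No algorithm that makes polynomially many such calls satisfies Corollary 2.1.

**Theorem 3.2.** *Let $T\ge256$ and let $N\ge T$ be prime. There are a distribution $\mathcal D$ and a family of two-action classes, each with an exact regression oracle, such that:*

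1. *Each class has at most $N^3$ members, gap at least $1/12$, and minimax regret $O(\log T)$.*
2. *Any algorithm that accesses its class only through at most $N/12$ oracle calls has regret at least $\sqrt T/32$ on some member of some class in the family.*

The algorithm may know $\mathcal D$ and the whole family. With $N\approx e^{\ln^2T}$, AdaSplit has polylogarithmic regret, while $\mathrm{poly}(T,\log|\mathcal F|)$ oracle calls leave regret $\Omega(\sqrt T)$.

### 3.3 The Floor Is a Computational Threshold

By Corollary 2.1, simulating AdaSplit on every $f$ estimates the larger of the minimax regret and $\max_fb_f$ within a factor $O(\beta\log T)$. The minimax regret alone is much harder to estimate.

**Theorem 3.3.** *Fix $\delta\in(0,1)$. Given $T$ and an explicit class $\mathcal F$ with one context, it is NP-hard to approximate the minimax regret within a factor $2^{\log^{1-\delta}N}$, where $N=|\mathcal F|+A+T$.*

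Unless P = NP, no complexity measure computable in polynomial time characterizes regret below the floor up to polylogarithmic factors.

## 4 Discussion

We have determined the achievable regret profiles above the floor, up to a factor $O(\log(|\mathcal M|T)\log T)$. Three limitations remain.

- Our reinforcement learning results use a class of models. We have no analogue for a class of value functions.
- If the optimal policy often visits states with tied actions, the floor is of order $\sqrt T$. Theorem 3.3 obstructs a general efficient remedy, but structured classes may admit one.
- AdaSplit enumerates the class. It is open which natural oracle stronger than regression can replace the enumeration.

# Appendix

## A Technical Tools

Fix a context $x$ and policies $\pi,\pi'$. Let $E$ be the set of trajectories along which the two policies prescribe different actions at some step. Under any model or reference $g$, the laws $g(x,\pi)$ and $g(x,\pi')$ agree outside $E$ and have disjoint supports inside $E$. Hence
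$$d_g(x,\pi,\pi'):=\mathrm{TV}\big(g(x,\pi),g(x,\pi')\big)=g(x,\pi)(E)=g(x,\pi')(E).$$

**Lemma A.1.** *Let $b\ge1$ and $\bar h=h_{M,g}(x,\pi)+h_{M,g}(x,\pi')$. Suppressing $x$, we have $d_g\le2d_M+\bar h$ and*
$$\big|(J_M(\pi)-J_M(\pi'))-(J_g(\pi)-J_g(\pi'))\big|\le d_g/b+3b\bar h.$$

*Proof.* Put $P=M(x,\pi)$, $Q=g(x,\pi)$ and $h=h_{M,g}(x,\pi)$. Summing $Q\le2P+2(\sqrt P-\sqrt Q)^2$ over $E$ gives $d_g\le2d_M+2h$. Averaging this with the same bound for $\pi'$ proves the first claim.

Only trajectories in $E$ contribute to either difference of values. By Cauchy–Schwarz,
$$\sum_E|P-Q|\le\sum_E\Big((\sqrt P-\sqrt Q)^2+2|\sqrt P-\sqrt Q|\sqrt Q\Big)\le h+2\sqrt{h\,d_g}\le3bh+\frac{d_g}{2b}.$$
Add the same bound for $\pi'$ and use $r(o)\in[0,1]$. ∎

**Lemma A.2.** *If $b\ge b_M$, then every strategy $p$ has $\mathbb E_p[d_M(x,\pi,\pi_M)]\le bL_M(p)+b^2/T$.*

*Proof.* The left side is the probability that $\pi$ departs from $\pi_M$. By the performance difference identity, $L_M(p)$ is the expected sum of the suboptimality gaps of the actions taken. So the probability of a first departure at a state with gap at least $1/b$ is at most $bL_M(p)$. Any other first departure requires following $\pi_M$ to a state with gap below $1/b$. By (1), this has probability at most $b^2/T$. ∎

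We view an algorithm as choosing a strategy $p_s$ from the history before episode $s$. Let $\mathbb P_g$ be its law when every trajectory is drawn afresh from $g(x_s,\pi_s)$.

**Lemma A.3.** *Let $\tau\le T$ be a stopping time and let $z\ge\mathbb E_g\sum_{s\le\tau}I_{M,g}(p_s)$. Every event $\mathcal E$ determined by time $\tau$ satisfies $\mathbb P_g(\mathcal E)\le8\,\mathbb P_M(\mathcal E)+10z$.*

*Proof.* Write $I_s=I_{M,g}(p_s)$ and
$$\xi_s=\sqrt{M(x_s,\pi_s)(o_s)/g(x_s,\pi_s)(o_s)}-1.$$
Under $\mathbb P_g$, given the past, $\xi_s$ has mean $-I_s/2$ and second moment at most $I_s$. With sums over $s\le\tau$, the inequalities of Markov and Chebyshev give
$$\mathbb P_g\Big(\sum\xi_s^2>\tfrac14\Big)\le4z,\qquad\mathbb P_g\Big(\sum(\xi_s+I_s/2)<-\tfrac12\Big)\le4z,\qquad\mathbb P_g\Big(\sum I_s>\tfrac12\Big)\le2z.$$
Outside these events, every $\xi_s\ge-1/2$, so $\sum\ln(1+\xi_s)\ge\sum(\xi_s-\xi_s^2)\ge-1$. The likelihood ratio $\prod(1+\xi_s)^2$ is then at least $e^{-2}>1/8$. ∎

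## B Proofs for Upper Bounds

For $a\in[0,1/C]$ and $y\in[0,4]$,
$$e^{a-y}\le e^a+e^{-y}-1\le1+(1+1/C)a-y/5.$$
Let $\lambda$ be the distribution on pairs proportional to $e^S$, and let $\Phi'$ be the potential after episode $t$. The algorithm minimizes $\Phi'$ at every context. So for every strategy $p$,
$$\frac{\mathbb E[\Phi'\mid\text{past}]}{\Phi}\le1+\mathbb E_\lambda\Big[\Big(1+\frac1C\Big)\frac{L_M(p)}{Cw(M)}-\frac{I_{M,g_t}(p)+I_{M_0,g_t}(p)}5\Big].\tag{3}$$

Call an episode a *stall* if $q$ witnesses that $G$ is $\varepsilon$-consistent, and yet the left side of (3) exceeds $1+0.8\varepsilon/C$. Whether an episode is a stall is determined before it begins.

**Lemma B.1.** *A stage with $C>6\sigma(\varepsilon)$ contains no stall.*

*Proof.* Take $p$ satisfying (2) with $s=C/6$ and $g=g_t$, and insert it in (3). Since $C\ge16$, it suffices to note that $\frac{17}{16}\cdot\frac34\le0.8$ and $\frac{17}{16}\cdot\frac16\le\frac15$. ∎

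**Lemma B.2.** *Let $M^\star$ be the true model. With probability at least $1-3/T$:*

1. *$M^\star$ stays alive.*
2. *Whenever step 1 is reached, $q$ witnesses that the alive set is $\varepsilon$-consistent.*
3. *$C$ is doubled only in stages that contain a stall.*
4. *Each stage has total loss at most $55C\beta w(M^\star)$, and the final strategy $q$ of step 1 has $TL_{M^\star}(q)\le64C\beta w(M^\star)$.*

*Moreover, there are always $O(\log T)$ stages.*

*Proof.* Put $\delta=T^{-2}$. We apply Ville's inequality with failure probability $\delta$ once overall and twice per stage. There are at most $T$ stages, so the total failure probability is at most $3/T$.

*Part 1.* Let $h_s=h_{M^\star,g_s}(x_s,\pi_s)$, and let $\rho_s$ be the ratio of the probabilities of $o_s$ under $g_s$ and $M^\star$. Given the past and $(x_s,\pi_s)$, the mean of $\sqrt{\rho_s}$ is $1-h_s/2$. So $\prod_s\sqrt{\rho_s}\,e^{h_s/2}$ is a supermartingale. The Bayes mixture satisfies $\prod_s\rho_s\ge1/|\mathcal M|$. Hence $\sum_sh_s\le\ln|\mathcal M|+2\ln(1/\delta)\le\beta$ at all times.

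*A deterministic bound.* Consider any moment of a stage at which $\ln\Phi\le\beta+0.8\varepsilon n/C$ and some $M_0\in G_0$ is alive. For an alive $M$, the score of $(M,M_0)$ is at most $\ln\Phi$, and each of its two sums of $h$ is at most $\beta$. Summing over the stage so far,
$$\sum_s\ell_M(x_s,\pi_s)/w(M)\le0.8\,\varepsilon n+3C\beta.\tag{4}$$

*Part 2.* The claim holds initially because $\varepsilon=1$. The alive set only shrinks, so only rule (c) needs checking. Any $X\in[0,1]$ satisfies $\mathbb Ee^{-X/C}\le\exp(-\frac{31}{32}\mathbb EX/C)$. Ville's inequality and a union bound give, for all $M$,
$$\tfrac{31}{32}\sum_sL_M(p_s)/w(M)\le\sum_s\ell_M(x_s,\pi_s)/w(M)+C\ln(|\mathcal M|/\delta).$$
When rule (c) is used, (4) holds and $C\beta\le\varepsilon n/64$. So for every alive $M$, the new $q$ satisfies
$$L_M(q)/w(M)\le\tfrac{32}{31}\big(0.8+\tfrac4{64}\big)\varepsilon\le0.9\varepsilon.$$

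*Part 3.* Suppose $q$ is a witness at the start of a stage, and let $\Phi_k$ be the potential after $k$ of its episodes. The process $\Phi_ke^{-0.8\varepsilon k/C}$, stopped just before the first stall, is a supermartingale. It starts at a value at most $|\mathcal M|^2$, so it stays at most $|\mathcal M|^2/\delta\le e^\beta$. Rule (a) therefore does not apply before a stall.

*Part 4.* Apply (4) to $M^\star$ just before the last episode of the stage, and add $1$ for that episode. Since $\varepsilon n\le64C\beta+1$, the total is at most $55C\beta w(M^\star)$. In the final phase $\varepsilon T<64C\beta$, and part 2 applies.

Finally, every stage that is run has $C\le T$ and $\varepsilon\ge1/T$. So rules (a) and (c) are used $O(\log T)$ times. Rule (b) raises the smallest value of $\lfloor\log_2w\rfloor$ among alive models, so it too is used $O(\log T)$ times. ∎

Lemma B.2 has the following consequence. Let $\bar C\ge16$. If, with probability $1-O(1/T)$, no stall occurs while $C\ge\bar C$, then
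$$\mathrm{Reg}_T(M^\star)=O(\bar C\beta\log T)\,w(M^\star).\tag{5}$$
Indeed, $C$ stays below $2\bar C$ outside events that contribute $O(1)$ to the regret.

**Proof of Theorem 2.1.** Let $\Lambda=\sup_\varepsilon\min\{\varepsilon T,\beta\sigma(\varepsilon)\}$, and note that $\Lambda\ge\min\{T,\beta\}$. If $\beta\ge T$, the theorem is trivial. Otherwise $\Lambda\ge\beta$.

A stage with a stall has $C\le6\sigma(\varepsilon)$ by Lemma B.1. It also has $64C\beta\le\varepsilon T$, because it was run. Hence $C\le6\Lambda/\beta$. Apply (5) with $\bar C=16\Lambda/\beta$. ∎

## C Proofs for Lower Bounds

Fix the constants $K=1344$, $\kappa=6K$ and $C_0=1400\kappa$.

**Lemma C.1.** *Fix an algorithm and $R\ge1$. Call $M$* served *if $\max\{\mathrm{Reg}_T(M),b_M\}\le Rw(M)$. Let $\kappa R/T\le\varepsilon\le1$, let $G$ be $\varepsilon$-consistent, and let $g$ be a reference. There is a strategy $p$ such that, for all $(M,M_0)\in G\times G_0$,*
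$$\frac{L_M(p)}{w(M)}\le231\kappa R\big(I_{M,g}(p)+I_{M_0,g}(p)\big)+\begin{cases}3\varepsilon/4&\text{if $M$ and $M_0$ are served,}\\11\varepsilon&\text{always.}\end{cases}$$

*Proof.* Let $q$ be a witness for $G$. Set $t=\lceil\kappa R/\varepsilon\rceil\le T$ and $b=R\max_{M_0\in G_0}w(M_0)\ge1$. For all $(M,M_0)\in G\times G_0$,
$$\kappa R\le\varepsilon t\le2\kappa R,\qquad Rw(M_0)\le b\le2Rw(M).$$

*Step 1: a price for leaving $q$.* For a strategy $p'$, define
$$c(p')=\mathbb E\Big[\big(J_g(x,\pi)-J_g(x,\pi')+d_g(x,\pi,\pi')/b\big)_+\Big]\in[0,2],$$
where $x\sim\mathcal D$, and $\pi\sim q(x)$ and $\pi'\sim p'(x)$ are independent. Put $i_M(p')=I_{M,g}(p')+I_{M,g}(q)$. By Lemma A.1, every $M$ satisfies
$$L_M(p')\le L_M(q)+c(p')+3b\,i_M(p').\tag{6}$$

Now let $M_0$ be a served anchor. By both parts of Lemma A.1, the integrand of $c(p')$ is at most $\ell_{M_0}(x,\pi')+4d_{M_0}/b+5b\bar h$. Bound $d_{M_0}$ by the triangle inequality through $\pi_{M_0}$, and apply Lemma A.2 to $p'$ and to $q$. This gives
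$$c(p')\le5L_{M_0}(p')+4L_{M_0}(q)+8b/T+5b\,i_{M_0}(p').\tag{7}$$

*Step 2: the strategy.* Run the algorithm under $\mathbb P_g$, producing strategies $p_1,p_2,\dots$. Let $\tau$ be the first $s\le t$ with $c(p_1)+\dots+c(p_s)\ge9\kappa b$, or $t$ if there is none. Then $\sum_{s\le\tau}c(p_s)\le(9\kappa+2)b$. Put $\tilde p_s=p_s$ for $s\le\tau$ and $\tilde p_s=q$ for $s>\tau$, and define
$$p=\frac12q+\frac1{2t}\sum_{s=1}^t\mathbb E_g[\tilde p_s].$$
For each $M$, write
$$Y_M=\sum_{s\le\tau}L_M(p_s),\qquad Z_M=\sum_{s\le\tau}i_M(p_s),\qquad W_M=\sum_{s\le t}\frac{L_M(\tilde p_s)}{Rw(M)},$$
and $z_M=\mathbb E_gZ_M$. By linearity,
$$z_M\le2t\,I_{M,g}(p),\qquad\frac{L_M(p)}{w(M)}\le\frac\varepsilon2+\frac R{2t}\,\mathbb E_gW_M\quad(M\in G).\tag{8}$$

*Step 3: a bound on every path.* Summing (6) gives, for every $M\in G$,
$$W_M\le2\kappa+2(9\kappa+2)+6Z_M\le21\kappa+6Z_M.\tag{9}$$
With (8) and $\kappa R/t\le\varepsilon$, this proves the second case of the lemma.

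*Step 4: served pairs.* If $M$ is served, then $\mathbb E_MY_M\le Rw(M)$. Markov's inequality and Lemma A.3 give
$$\mathbb P_g\big(Y_M>KRw(M)\big)\le8/K+10z_M.$$

Let $M_0$ be a served anchor. If $Y_{M_0}\le KRw(M_0)$ and $Z_{M_0}\le1$, then summing (7) gives
$$\sum_{s\le\tau}c(p_s)\le(5K+8\kappa+13)\,b<9\kappa b,$$
and so $\tau=t$. Hence $\mathbb P_g(\tau<t)\le8/K+11z_{M_0}$.

On the event that $\tau=t$ and $Y_M\le KRw(M)$, we have $W_M\le K$. Using (9) on the complement,
$$\mathbb E_gW_M\le K+21\kappa\Big(\frac{16}K+10z_M+11z_{M_0}\Big)+6z_M\le\frac\kappa2+231\kappa\,(z_M+z_{M_0}).$$
Substituting into (8) proves the first case. ∎

**Proof of Theorem 2.2.** An algorithm achieving $Rw$ serves every model. Lemma C.1 gives $\sigma(\varepsilon)\le231\kappa R$ whenever $\varepsilon T\ge\kappa R$. Thus $\min\{\varepsilon T,\sigma(\varepsilon)\}\le231\kappa R$ for every $\varepsilon$. ∎

## D Additional Proofs

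### D.1 Proofs from Section 2

**Proof of Proposition 2.1.** Foster and Rakhlin (2020, Lemma 3) show the following. For any $y\in[0,1]^A$ and $\gamma>0$, inverse gap weighting gives a distribution on actions such that every $v\in[0,1]^A$ satisfies
$$\mathbb E\big[\max_{a'}v_{a'}-v_a\big]\le2A/\gamma+(\gamma/4)\,\mathbb E(v_a-y_a)^2.$$
Take $y=J_g(x,\cdot)$, and note that $(f-J_g)^2\le h_{f,g}$.

Suppose the optimal policies of $G$ agree outside a set of mass at most $m$. Use inverse gap weighting on that set, and the common action elsewhere. Then
$$L_f(p)\le2Am/\gamma+(\gamma/4)I_{f,g}(p)\quad\text{for all }f\in G.$$
Choosing $\gamma=8Am/(3\varepsilon)$ gives (2) with $s=\max\{1,Am/\varepsilon\}$. Taking $m=1$ proves the first claim.

Under the gap assumption, a witness differs from each $\pi_f$ with $f\in G$ with probability at most $\varepsilon/\Delta$. These policies are therefore within $2\varepsilon/\Delta$ of each other, and we may take $m=\theta(2\varepsilon/\Delta)\cdot2\varepsilon/\Delta$. ∎

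**Proof of Corollary 2.2.** Let $w_k(M)=\min\{2^k/\Delta_M,B\}$ for $0\le k\le\lceil\log_2T\rceil$. Each of these profiles is at least the floor. Run AdaSplit with $w_0$, and restart with the next profile whenever $C$ is doubled from a value at least $C_0$.

We may assume $c\le T$. For $k=\lceil\log_2c\rceil$, the profile $w_k$ is achievable. A stage run with $C\ge C_0$ has $\varepsilon T\ge\kappa$, so Lemma C.1 gives $6\sigma(\varepsilon)\le1386\kappa<C$ for this profile. By Lemmas B.1 and B.2, the run with $w_k$ is abandoned with probability at most $3/T$. By Lemma B.2, each of the first $k+1$ runs has expected regret $O(\beta\log T)\,w_k(M)$. ∎

### D.2 Proof of Theorem 3.1

Let $B(f)$ be the larger of $b_f$ and the regret of a Bayes-optimal algorithm on $f$. Put $V^\star=\mathbb E_\mu B\ge1$. For a candidate profile $w$, call $f$ *underfunded* if $w(f)<B(f)$.

Suppose AdaSplit stalls while $C\ge C_0$. Then $\varepsilon T\ge\kappa$, so Lemma C.1 applies to the Bayes-optimal algorithm with $R=1$. Let $\varphi$ be the $\lambda$-mass of pairs containing an underfunded model. Inserting the strategy of Lemma C.1 into (3) gives
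$$0.8<(1+1/C)(3/4+11\varphi),$$
so $\varphi>1/250$. The average $\bar\lambda$ of the two marginals of $\lambda$ therefore gives mass above $1/500$ to underfunded models. Since $\mathcal D$ is known, stalls can be detected in simulation.

The procedure tries $V=1,2,4,\dots$ in turn. For each $V$, it sets $\nu\equiv1$ on $\mathcal F$ and repeats these steps.

1. Let $w(f)$ be $V\nu(f)/(|\mathcal F|\mu(f))$, clipped to $[1,T]$.
2. Simulate AdaSplit $\Theta(T\log(|\mathcal F|T))$ times on each $f$.
3. If some run stalls while $C\ge C_0$, add one such $\bar\lambda$ to $\nu$. Otherwise output $w$.

It moves to the next $V$ after more than $500|\mathcal F|$ additions.

Suppose $V\ge V^\star$. Since $B\le T$, an underfunded $f$ has $\nu(f)<|\mathcal F|\mu(f)B(f)/V$. Each $\nu(f)$ starts at $1$ and grows by at most $1$ per addition. So the total mass added to models while they are underfunded is at most $|\mathcal F|V^\star/V\le|\mathcal F|$. There are therefore at most $500|\mathcal F|$ additions. The procedure stops with $V\le2V^\star$ and $\mathbb E_\mu w\le1+501V$.

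It tests $O(|\mathcal F|\log T)$ candidates. So with probability at least $1-1/T$, the output profile has, under every $f$, probability at most $1/T$ of stalling while $C\ge C_0$. Apply (5) with $\bar C=C_0$ and average over $\mu$. ∎

### D.3 Proof of Theorem 3.2

**Construction.** Fix $U\subset\mathbb Z_N$ of size $\lceil N/\sqrt T\rceil$, and put $\alpha=|U|/N\in[T^{-1/2},2T^{-1/2}]$. Contexts are uniform pairs $x=(u,v)\in\mathbb Z_N^2$ with $u\ne0$. For $j\in\mathbb Z_N$, let $\chi_j(x)=\mathbb I\{uj+v\in U\}$. Then
$$\sum_j\chi_j(x)=\alpha N,\qquad\mathbb E\chi_j=\alpha,\qquad\mathbb E\chi_i\chi_j\le\alpha^2\quad(i\ne j).$$

Action $0$ always has mean $1/2$. For action $1$, define
$$f_\emptyset=\tfrac14,\qquad f_j=\tfrac14+\tfrac12\chi_j,\qquad f_{ikl}=\tfrac13(f_i+f_k+f_l)\quad(i,k,l\text{ distinct}).$$
Let $\mathcal F^\circ$ consist of $f_\emptyset$ and all the $f_{ikl}$, and let $\mathcal F^j=\mathcal F^\circ\cup\{f_j\}$. These classes form the family. All gaps are at least $1/12$.

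**Each class is easy.** Under $f_{ikl}$, action $1$ is optimal on a set of mass at most $3\alpha^2$. So always playing action $0$ has regret at most $3$ on $\mathcal F^\circ$.

Given $\chi_j=1$, action $1$ has mean $3/4$ under $f_j$. Under every member of $\mathcal F^\circ$, its mean is at most $1/4+(1+2\alpha)/6<1/2$. Thus $O(\log T)$ trials decide whether the truth is $f_j$, with error probability $1/T$. This gives regret $O(\log T)$ on $\mathcal F^j$.

**The oracle hides $j$.** Let the oracle for $\mathcal F^j$ return the answer for $\mathcal F^\circ$ whenever that answer is a minimizer. For a given query, call $i,k,l$ *exposed* if $f_i,f_k,f_l$ have the three smallest losses among all the $f_j$, with ties broken by index. The loss is convex, so $f_{ikl}$ does at least as well as every unexposed $f_j$. The two oracles therefore agree unless $j$ is exposed.

Suppose an algorithm has regret below $\sqrt T/32$ on $f_\emptyset\in\mathcal F^\circ$. It then plays action $1$ at most $\sqrt T/8$ times in expectation. Let $\mathcal E_j$ be the event that $j$ is never exposed and action $1$ is never played when $\chi_j=1$. Averaged over $j$, the probability of its complement is at most
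$$\frac{3(N/12)}N+\frac{\alpha\sqrt T}8\le\frac12.$$

Fix $j$ with $\mathbb P(\mathcal E_j)\ge1/2$. Every history in $\mathcal E_j$ has the same probability under $f_j\in\mathcal F^j$. By Chebyshev's inequality, at least $\alpha T/2$ contexts have $\chi_j=1$ with probability at least $3/4$. On $\mathcal E_j$ each of them costs $1/4$. The regret under $f_j$ is therefore at least $\frac14\cdot\frac{\alpha T}8\ge\sqrt T/32$. ∎

### D.4 Proof of Theorem 3.3

In Red–Blue Set Cover, we are given sets of red and blue elements. We seek a subfamily that covers all blue elements and as few red ones as possible. For every fixed $\delta>0$, the optimal value $\mathrm{opt}$ is NP-hard to approximate within $2^{\log^{1-\delta}n}$, where $n$ bounds the numbers of sets and elements (Carr et al., 2000; Dinur and Safra, 2004).

Assume $\mathrm{opt}\ge1$ and $n$ is large. We build a class of polynomial size whose minimax regret lies between $\mathrm{opt}/4$ and $O(\mathrm{opt}\cdot\log n)$. This proves the theorem.

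**Construction.** Let $T=n^{17}$, $\gamma=n^{-14}$ and $\zeta=n^{-6}$. In the null instance the arms are:

- a *safe* arm of mean $1/2$;
- a *prize* arm of mean $1/2-\gamma$;
- a *check* arm of mean $0$ for each red element;
- a *probe* $(S,i)$ of mean $1/2$ for each set $S$ and each $i\le n^{11}$.

The other instances differ from the null as follows.

- For each red $\rho$, one instance gives the check of $\rho$ mean $1/2$, and gives every probe $(S,i)$ with $\rho\in S$ mean $1/2-\zeta$.
- For each blue $u$ and each $i$, one instance gives the prize mean $1/2+\gamma$, and gives every probe $(S,i)$ with $u\in S$ mean $0$.

**Upper bound.** Fix an optimal cover and let $m=\lceil3\log_2T\rceil$. Pull the check of each red element in the cover $m$ times. If any reward appears, play the safe arm from then on. Otherwise pull each probe of the cover $m$ times. Switch permanently to the prize as soon as one probe returns $m$ zeros, and to the safe arm if none does.

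The checks cost $O(m\cdot\mathrm{opt})$. Under a blue instance, the probes cost at most $m+\gamma n^{12}m=O(m)$. A missed red element or a false alarm has probability $O(T^{-2})$. The regret is therefore $O(\mathrm{opt}\cdot\log n)$.

**Lower bound.** Take an algorithm with worst-case regret $R$. We may assume $R\le n$. Run it on the null, and let $\mathcal R$ be the set of red elements whose checks it pulls. Then $\mathbb E|\mathcal R|\le2R$.

For a red $\rho$, consider the event that probes containing $\rho$ are pulled $n^9$ times before the check of $\rho$ is ever pulled. Under the instance of $\rho$, it has probability at most $R/(n^9\zeta)\le n^{-2}$. Until the event is decided, the divergence between this instance and the null is $O(n^9\zeta^2)=O(n^{-3})$. By Pinsker's inequality, the event has probability $O(n^{-3/2})$ under the null. So with probability $1-o(1)$, fewer than $n^{10}$ probe pulls go to sets that contain a red element outside $\mathcal R$.

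For a blue pair $(u,i)$, consider the event that no probe $(S,i)$ with $u\in S$ is pulled. Until such a pull, the instance of $(u,i)$ and the null are within total variation $O(\gamma\sqrt T)$. The prize is pulled at least $T/2$ times with probability at most $2R/(\gamma T)$ under the null. It is pulled fewer than $T/2$ times with probability at most $2R/(\gamma T)$ under $(u,i)$. So the event has null probability $O(n^{-2})$.

By Markov's inequality and a union bound, with probability $1-o(1)$, every blue element receives at least $n^{11}/2>n^{10}$ probe pulls. When both conclusions hold, every blue element lies in a set whose red elements all belong to $\mathcal R$. Hence $|\mathcal R|\ge\mathrm{opt}$ with probability at least $1/2$, and $R\ge\mathrm{opt}/4$. ∎
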